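\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\QED}{\nobreak\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\nA}{\mathtt{A}}
\newcommand{\nC}{\mathtt{C}}
\newcommand{\hd}[1]{\par\vspace{.1in}\noindent\textbf{#1:}\ }
\newcommand{\pf}{\par\smallskip\noindent\emph{Proof:}\ }
\date{}
\begin{document}

\begin{flushleft}
{\Large\textbf{Weighted Statistical Binning with loci of finite length:
a sharp threshold for statistical consistency}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Species trees are often estimated by summarizing gene trees, but gene trees
computed from short loci are unreliable. Weighted statistical binning (WSB)
pools loci that show no well-supported conflict and estimates their trees
again. Bayzid et al.\ (PLoS ONE 2015) proved that WSB is statistically
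consistent under the multi-species coalescent, by an argument in which the loci
must lengthen as their number grows. Later results on binning loci of bounded
length have been negative. We show that every model has a finite locus length
beyond which WSB, followed by a summary method such as ASTRAL, fails with
probability exponentially small in the number of loci. This holds however the
compatible loci are grouped. When substitution rates are bounded, for $n$
species, bounded tree height and shortest internal branch $f$, we show that
$O(f^{-2}\log n)$ loci of $O(n^9f^{-2})$ sites each suffice. The dependence of
the locus length on $f$ is optimal up to a constant factor. For every bootstrap
threshold between $1/3$ and $1$, the published binning heuristic is
inconsistent at all lengths below a constant times $f^{-2}$, even for four
species under a strict molecular clock.

\section*{Introduction}

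The loci of a genome need not share one genealogy. Incomplete lineage sorting,
which is described by the multi-species coalescent (MSC), makes gene trees
disagree, especially when speciation events come in quick succession. A common
response is to estimate one tree per locus and give these trees to a summary
method such as ASTRAL \cite{astral}. Recombination-free loci are short, however,
so the estimates are noisy. Statistical binning \cite{mirarab} tries to reduce
the noise by pooling loci, and Bayzid, Mirarab, Boussau and Warnow \cite{bayzid}
proved that its weighted form is statistically consistent. Here we ask how long
the loci must be.

Throughout, there are $n\ge4$ species and $p$ loci, and each locus has one
sequence of $k$ sites per species. The species tree $S$ is rooted and binary,
with positive branch lengths in coalescent units. Its height $H$ is the largest
distance from the root to a leaf. We write $f$ for the length of the shortest
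internal branch of the unrooted species tree, or for $1$ if that length
exceeds $1$.

\hd{Definition 1}
In a \textbf{GTR+MSC model} the loci are independent, and each has a gene tree
drawn from the MSC on $S$. Each locus also has its own positive branch lengths
$\ell_e$, base frequencies $\pi_y$ and exchangeabilities $r_{yz}=r_{zy}$, which
may be random and may depend on its gene tree. Given these, its sites evolve
independently under the stationary General Time Reversible (GTR) process with
rates $r_{yz}\pi_z$. We require the parameters to be \emph{tight}: for each
$\delta>0$ there is a $K$ such that each locus has all its parameters in
$[1/K,K]$ with probability at least $1-\delta$.
\vspace{.1in}

Tightness is automatic for identically distributed loci. Without some such
condition, the rates could decay so quickly that only finitely many loci show
any variation.

\hd{Definition 2}
A pipeline is \textbf{consistent at length $k$} for a given model if, with $k$
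fixed, it returns the unrooted topology of $S$ with probability tending to $1$
as $p\to\infty$. Its \textbf{critical length} is the least $k^*$ such that it is
consistent at every length $k\ge k^*$, or $\infty$ if there is none.

\hd{Definition 3}
A summary method maps multisets of unrooted topologies to an unrooted topology.
It is \textbf{stable} at $S$ if, for some $\rho>0$, it returns the topology of
$S$ whenever the empirical distribution of its input is within total variation
distance $\rho$ of the MSC distribution.
\vspace{.1in}

By ASTRAL we mean its exact version, which maximizes the number of quartet
topologies shared with the input. For four species whose middle path in $S$ has
length $d$, a gene tree has the quartet topology of $S$ with probability
$1-\frac23e^{-d}$, and each other one with probability $\frac13e^{-d}$
\cite{adr}. Hence ASTRAL is stable at every $S$. More generally, suppose a
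summary method succeeds with probability at least $3/4$ on $m$ true gene trees.
Its most probable output on $m$ trees drawn with replacement from the input
defines a stable method, with $\rho=1/(8m)$.

The consistency proof for WSB \cite[Theorem 2]{bayzid} works on the event that
all $p$ estimated gene trees are correct and fully supported (see also
\cite{steel}). It therefore lets $k\to\infty$ before $p\to\infty$, and gives no
bound on the critical length. The lack of guarantees under gene tree estimation
error is noted in \cite{bayzid} and discussed in \cite{warnow}. For unbinned
analyses, Roch and Warnow \cite{rw} obtained positive results by assuming a
molecular clock or a bound on gene tree error. Shekhar, Roch and Mirarab
\cite{srm} showed that ASTRAL needs $\Theta(f^{-2}\log n)$ true gene trees in the
worst case. They also suggested that loci with on the order of $f^{-2}$ sites
might suffice when gene trees are estimated. Roch and Sly \cite{rs} bounded the
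sequence length needed by maximum likelihood for a single tree. They assume that
branch lengths are discretized and bounded below, which fails for coalescent
gene trees.

The closest work is that of Roch, Nute and Warnow \cite{rnw}, who use two-state
characters. They show that for each $k$ there is a species tree on which
summary methods and partitioned likelihood are misleading. They prove that WSB
is inconsistent when $k=1$, because uninformative loci swamp the bins. For
general $k$ they prove inconsistency of a variant that discards uninformative
loci, at bootstrap thresholds of at least $1-\frac23k^{-k}$.

We know of no earlier positive result for WSB at a fixed locus length. We prove
the following.
\begin{itemize}
\item For every GTR+MSC model, WSB followed by a stable summary method has
finite critical length (Theorem 1).
\item With bounded substitution rates and bounded height, the critical length
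of WSB followed by ASTRAL is $O(n^9f^{-2})$, and $O(f^{-2}\log n)$ loci suffice
(Theorem 2).
\item The order $f^{-2}$ is necessary for the unmodified pipeline of
\cite{bayzid}, including at the thresholds 50\% and 75\% used there (Theorem 3).
\end{itemize}

\subsection*{Weighted Statistical Binning}

\paragraph{Gene trees and their support.}
Fix a threshold $0<B<1$. For an unrooted binary topology $t$, let $L_i(t)$ be
the supremum of the log-likelihood of locus $i$ over all GTR parameters on $t$.
The estimated gene tree $\hat t_i$ maximizes $L_i$, with ties broken uniformly
at random. The true topology is $t_i$. We identify a branch with its split of
the species. Its support is the fraction of bootstrap replicates whose maximum
likelihood tree contains it. Any fixed number of replicates may be used, as may
the exact bootstrap probability. An internal branch of $\hat t_i$ is
\emph{strong} if its support is at least $B$.

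\paragraph{Forming the bins.}
Two loci conflict if they have incompatible strong branches. A partition of the
loci into bins is \emph{admissible} if no bin contains two conflicting loci. The
\emph{balanced heuristic} of \cite{mirarab,bayzid} builds one such partition. It
first opens a bin for each member of a large clique in the conflict graph. It
then repeatedly selects a locus that conflicts with the most bins and adds it to
a smallest bin with which it has no conflict. Ties between bins are broken
uniformly at random, and a new bin is opened if necessary. Its choices depend on
the data only through the conflict graph. For four species, where a maximum
clique is trivial to find, we take the initial clique to be maximum.

\paragraph{Supergene trees.}
The supergene tree of a bin maximizes the fully partitioned log-likelihood, that
is, the sum of $L_i(t)$ over the loci in the bin. Let $\tilde t_i$ be the
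supergene tree of the bin containing $i$. WSB passes the multiset
$\{\tilde t_1,\dots,\tilde t_p\}$ to the summary method. As in \cite{bayzid}, all
likelihood maximizations are taken to be exact.

Write $t|q$ for the restriction of $t$ to a set $q$ of four species. We measure
the error of binning by
\[
\Err=\max\ \frac1p\,\#\{i:\tilde t_i|q\ne t_i|q\},
\]
where the maximum is over all $q$, all admissible partitions, and all ways of
breaking ties between supergene trees.

\section*{Results and Discussion}

Formal statements and proofs are given in Materials and Methods.

\subsection*{A finite locus length suffices}

Theorem 1 gives a length $k_0$, independent of $p$, such that the pipeline fails
with probability at most $Ke^{-\kappa p}$ for all $k\ge k_0$. In particular WSB
is consistent when $k$ and $p$ tend to infinity at arbitrary relative speeds.
This does not contradict \cite{rnw}, where the species tree is chosen after $k$.

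At fixed $k$, bins can mix loci with different histories, and a wrong supergene
tree is copied to every locus in its bin. We do not try to show that the bins
are pure. We show instead that the total likelihood lost by the loci is bounded
by a sum of independent terms that do not depend on the partition.

\subsection*{How long the loci need to be}

Explicit bounds require control of the substitution rates. Let $\tau_e$ be the
length of a gene tree branch $e$ in coalescent units.

\hd{Definition 4}
Let $0<\alpha\le\beta\le1/16$. A model is \textbf{$(\alpha,\beta)$-regular} if
the terminal branches of $S$ have length at least $\alpha$, and every locus
satisfies $\pi_y\ge\alpha$ and $\alpha\tau_e\le\ell_er_{yz}\le\beta\tau_e$ for all
branches $e$ and all $y\ne z$.
\vspace{.1in}

Rates may vary across loci and branches, and the pipeline is not told $\alpha$
or $\beta$. For the Jukes--Cantor model, $\beta\le1/16$ allows up to
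$3/64\approx0.047$ substitutions per site per coalescent unit.

By Theorem 2, in a regular model WSB followed by ASTRAL succeeds with
probability at least $0.99$ once
\[
k\ge Cn^9e^{14\beta H}f^{-2}\qquad\text{and}\qquad p\ge Cf^{-2}\log n,
\]
where $C$ depends only on $\alpha$ and $B$. For any such $k$ the failure
probability decays exponentially in $p$. The number of loci has the order that
ASTRAL needs even with true gene trees \cite{srm}. If $S$ is ultrametric with
branches of length at most $g$, then $H\le g\log_2n$, so for fixed $g$ the bound
on $k$ is polynomial in $n$ and $1/f$. Bins of size one are admissible, so the
theorem also confirms the suggestion of \cite{srm} for unbinned analyses of
regular models.

\subsection*{Shorter loci do not suffice}

Theorem 3 treats four species under the Jukes--Cantor model with a strict clock,
for any $B>1/3$. A fraction at least of order $k^{-1/2}$ of the loci have no
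strong branch. The heuristic sends these to the smallest bins, while the true
topology has a lead only of order $f$. When $f\le c/\sqrt k$, the lead is erased.
This is the swamping mechanism that \cite{rnw} identified for $k=1$. We show
that it operates at every $k$ and determine its scale. For these models the
critical length is therefore $\Theta(f^{-2})$, with no logarithmic gap
(Corollary 1).

\section*{Conclusions}

WSB tolerates gene tree estimation error once the loci exceed a length set by
the model, however many loci are analyzed. Below that length, balancing the bins
can remove the signal that weighting was meant to preserve.

Our lower bound concerns this pipeline on four species. It is not a limit on all
methods: when loci share their substitution parameters, some distance methods
work with single sites \cite{dnr}. Our bounds are sharp in $f$ only, and we have
not optimized the power of $n$. They also leave open when binning is more
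accurate than an unbinned analysis.

\section*{Materials and Methods}
\subsection*{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to
line. They depend only on $B$ and, for regular models, on $\alpha$. We write
$\mu[g]=\sum_x\mu(x)g(x)$. For distributions on site patterns we put
\[
h(P,Q)=\|\sqrt P-\sqrt Q\|_2,\qquad
\chi^2(Q,P)=\sum_x\frac{(Q(x)-P(x))^2}{P(x)}.
\]
By Cauchy--Schwarz, $\|P-Q\|_1\le2h(P,Q)$.

Let $\Delta_i(t)=L_i(\hat t_i)-L_i(t)$. On any topology, uniform base frequencies
and arbitrarily long branches give $L_i(t)\ge-kn\log4$. Hence
$0\le\Delta_i(t)\le2kn$. Define
\begin{align*}
Y_i&=\max\{\Delta_i(t): t\text{ contains all strong branches of locus }i\},\\
G_{i,q}&=\min\{\Delta_i(t): t|q\ne t_i|q\}.
\end{align*}
These quantities do not depend on the bins, and they are independent across
loci.

\hd{Lemma 1}
Let $\gamma,\epsilon>0$ and $0<\delta\le1$. Suppose that
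$\Pr(G_{i,q}<\gamma)\le\epsilon/4$ and $\E Y_i\le\delta\epsilon\gamma/4$ for all
$i$ and $q$. Then
\[
\Pr(\Err\ge\epsilon)\le\binom n4e^{-\epsilon p/12}
+\min\Big\{\delta,\ \exp\Big(-\frac{\epsilon\gamma p}{24kn}\Big)\Big\}.
\]

\pf
Consider a bin of an admissible partition. The strong branches of its loci are
pairwise compatible, so some binary tree $t^*$ contains them all
\cite[Theorem 3.1.4]{ss}. The supergene tree minimizes the sum of $\Delta_i$ over
the bin. Summing over the bin therefore gives
$\sum\Delta_i(\tilde t_i)\le\sum\Delta_i(t^*)\le\sum Y_i$.

Add these inequalities over all bins. Every term on the left is nonnegative,
and a locus with $\tilde t_i|q\ne t_i|q$ contributes at least $G_{i,q}$. Thus
\[
p\,\Err\le\max_q\#\{i:G_{i,q}<\gamma\}+\gamma^{-1}\sum_{i=1}^pY_i .
\]
If $\Err\ge\epsilon$, one of these two terms is at least $\epsilon p/2$.
Chernoff's inequality says that a sum of independent $[0,b]$-valued variables
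with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/(3b)}$.
Apply it to each count and to $\sum Y_i$. The alternative bound $\delta$ follows
from Markov's inequality for $\sum Y_i$. \QED

\vspace{.1in}
We next study one locus and drop the index $i$. Let $T$ be its gene tree together
with all numeric parameters, and let $P$ be its site pattern distribution. Let
$\nu$ be the empirical pattern distribution of either the alignment or one
bootstrap replicate. Put
\[
W(\nu)=\sup_Q\Big\{k\,\nu[\log(Q/P)]+\frac k2h(P,Q)^2\Big\}\ \ge0,
\]
where $Q$ ranges over the GTR pattern distributions on all topologies.

The next lemma adapts the standard entropy method for likelihood ratios
\cite{ws,vdg} so that it covers the bootstrap. See \cite{zk} for covering numbers
of polynomial images. We use the fact that $m$ real polynomials of degree at
most $D$ in $d$ variables, where $m\ge d\ge2$, realize at most $(50Dm/d)^d$ sign
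vectors in $\{-,0,+\}^m$ \cite[Theorem 6.2.1]{mat}.

\hd{Lemma 2}
For either choice of $\nu$ and all $w>0$,
\[
\Pr(W(\nu)\ge w\mid T)\le C\min\{1,n^3/w\}^4 .
\]
In particular $\E[W(\nu)^2\mid T]\le Cn^6$. For a replicate, the probability is
over both the alignment and the resampling.

\pf
It suffices to prove $\Pr(W\ge w\mid T)\le5w^{-4}$ for $w\ge C_0n^3$, where $C_0$
is a large absolute constant. Fix such a $w$ and set
\[
N=4^n,\quad R=\sqrt{w/k},\quad b=\log(1+\sqrt{Nw^5})\ge1,\quad
\mathcal Q=\{Q:h(P,Q)\le R\}.
\]

\emph{Step 1: truncation.}
Let $\mathcal G$ be the event that $\chi^2(\nu,P)\le Nw^4/k$ and that every
pattern $x$ in the original alignment has $P(x)\ge1/(kNw^4)$. In both cases
$\nu(x)$ has mean $P(x)$ and variance at most $2P(x)/k$, so
$\E\chi^2(\nu,P)\le2N/k$. Markov's inequality and a union bound give
$\Pr(\mathcal G^c)\le3w^{-4}$.

For $Q\in\mathcal Q$ let $u_Q=\sqrt{Q/P}$ and
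$\phi_Q=\min\{b,\log\frac{1+u_Q}2\}$. As a function of $u_Q\ge0$, this is
1-Lipschitz, vanishes at $1$, and is at most $(u_Q-1)/2$. Hence $|\phi_Q|\le b$
and
\[
P[\phi_Q]\le-\tfrac14h(P,Q)^2,\qquad P[\phi_Q^2]\le R^2,\qquad
P[(\phi_Q-\phi_{Q'})^2]\le h(Q,Q')^2.
\]
On $\mathcal G$, each observed pattern has
$u_Q(x)\le1+R/\sqrt{P(x)}\le e^b$, so the truncation is inactive there. Since
$\sqrt u\le(1+u)/2$, it follows that on $\mathcal G$,
\begin{equation}\label{basic}
\nu[\log(Q/P)]\le4\nu[\phi_Q]\le4(\nu-P)[\phi_Q]-h(P,Q)^2 .
\end{equation}

\emph{Step 2: a single $Q$.}
Let $\lambda=1/(256b)$. We claim that
$\E e^{\lambda k\nu[\phi_Q]}\le P[\exp(e^{\lambda\phi_Q}-1)]^k$. For the
alignment, this follows from $z\le e^z-1$. For a replicate, first condition on
the empirical distribution $\nu_0$ of the alignment, and use
$\nu_0[e^{\lambda\phi_Q}]^k\le\exp(k\nu_0[e^{\lambda\phi_Q}-1])$.

For $|z|\le1/2$ we have $\exp(e^z-1)\le1+z+2z^2$. Therefore
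$\E e^{\lambda k(\nu-P)[\phi_Q]}\le e^{2\lambda^2w}$, and
\begin{equation}\label{one}
\Pr\big((\nu-P)[\phi_Q]>R^2/64\big)\le e^{-\lambda w/64+2\lambda^2w}
\le e^{-w/(2^{15}b)} .
\end{equation}

\emph{Step 3: a net.}
Let $\zeta=R/(64\sqrt{Nw^3})$. As $Q$ ranges over $\mathcal Q$, the value
$\sqrt{Q(x)}$ stays in a subinterval of $[0,\infty)$ of length at most $2R$. Cut
this interval into pieces of length at most $\zeta/\sqrt N$, using at most
$130Nw^{3/2}$ grid points $a$.

On a fixed topology, $Q(x)$ is a polynomial of degree at most $2n$ in at most
$32n$ variables, namely the root probabilities and the entries of the transition
matrices. Two members of $\mathcal Q$ that give the same signs to all the
polynomials $Q(x)-a^2$ are within $h$-distance $\zeta$. There are at most
$130N^2w^{3/2}$ such polynomials and at most $(2n)^n$ topologies. So $\mathcal Q$
contains a $\zeta$-net with at most $e^{Cnb}$ elements.

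Since $b\le C(n+\log w)$, we have $\exp(Cnb-w/(2^{15}b))\le w^{-4}$ when $C_0$ is
large. By \eqref{one}, except with probability $w^{-4}$, every net point $Q'$
has $(\nu-P)[\phi_{Q'}]\le R^2/64$. On $\mathcal G$, if $h(Q,Q')\le\zeta$, then
Cauchy--Schwarz gives
\[
|(\nu-P)[\phi_Q-\phi_{Q'}]|\le\sqrt{\chi^2(\nu,P)}\,\zeta\le R^2/64 .
\]
By \eqref{basic}, with probability at least $1-4w^{-4}$,
\[
k\nu[\log(Q/P)]\le w/8-kh(P,Q)^2\quad\text{whenever }kh(P,Q)^2\le w.
\]

\emph{Step 4: all scales.}
Apply this with $2^jw$ in place of $w$, for every $j\ge0$. The total failure
probability is at most $5w^{-4}$. For each $Q$, use the least $j$ with
$kh(P,Q)^2\le2^jw$. The expression defining $W$ is at most $w/8$ if $j=0$, and is
negative if $j\ge1$. Hence $W\le w/8$. \QED

\vspace{.1in}
To separate topologies we use ranks of flattenings, as in \cite{eriksson}.
Suppose that $T$ resolves $q$ as $12|34$. In the unrooted subtree spanned by $q$,
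let $M$ be the transition matrix of the middle path. Let $M_1,\dots,M_4$ be those
of the paths from its ends to the four leaves. With $\sigma$ denoting the least
singular value, put
\[
s_q=\tfrac12\Big(\min_{y,z}\pi_yM(y,z)\Big)\prod_{j=1}^4\sigma(M_j)\ >0 .
\]
For an internal branch $e$ of $T$, let $s_e$ be the least $s_q$ among sets $q$
with two species on each side of $e$.

\hd{Lemma 3}
For every $q$ and every internal branch $e$ of $T$:
\begin{itemize}
\item[(a)] $h(P,Q)\ge s_q$ for every GTR distribution $Q$ on a topology that
disagrees with $T$ on $q$;
\item[(b)] $\Pr(G_q<ks_q^2/4\mid T)\le C\min\{1,n^3/(ks_q^2)\}^4$;
\item[(c)] $\Pr(e\text{ is not a strong branch of }\hat t\mid T)
\le C\min\{1,n^3/(ks_e^2)\}^4$.
\end{itemize}

\pf
(a) By symmetry, assume that the topology of $Q$ displays $13|24$. Arrange each
marginal distribution on $q$ as a $16\times16$ matrix, with rows $(x_1,x_3)$ and
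columns $(x_2,x_4)$. For $Q$, these two pairs are independent given the state at
one vertex, so the matrix has rank at most $4$. For $P$, the matrix is
\[
(M_1\otimes M_3)^{\mathsf T}\,\mathrm{diag}\big(\pi_yM(y,z)\big)\,
(M_2\otimes M_4),
\]
and its least singular value is at least $2s_q$. The two matrices thus differ by
at least $2s_q$ in operator norm. That norm is at most
$\|P-Q\|_1\le2h(P,Q)$.

(b) Let $\nu$ come from the alignment. Then $L(\hat t)\ge k\nu[\log P]$. By (a),
any $t$ that disagrees with $T$ on $q$ has
$L(t)\le k\nu[\log P]+W-ks_q^2/2$. So $G_q\ge ks_q^2/2-W$, and Lemma 2 applies.

(c) A binary topology that lacks $e$ has a split incompatible with $e$. Choose
one species from each of the four intersections of the two splits. This gives a
set $q$ on which the topology disagrees with $T$, and $s_q\ge s_e$. Hence if the
maximum likelihood tree of $\nu$ lacks $e$, then $W(\nu)\ge ks_e^2/2$.

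Lemma 2 now bounds both the probability that $\hat t$ lacks $e$ and the expected
fraction of replicates that lack $e$. By Markov's inequality, that fraction
exceeds $1-B$ with probability at most its mean divided by $1-B$. \QED

\hd{Theorem 1}
Fix a GTR+MSC model, a threshold $0<B<1$, and $\epsilon>0$. There are $k_0$ and
$\kappa>0$ such that
\[
\Pr(\Err\ge\epsilon)\le n^4e^{-\kappa p}\qquad
\text{for all }k\ge k_0\text{ and all }p.
\]
Consequently, for each summary method stable at $S$ there are $k_0$, $K$ and
$\kappa>0$ with the following property. For all $k\ge k_0$ and all $p$, with
probability at least $1-Ke^{-\kappa p}$, the WSB pipeline returns the unrooted
topology of $S$ for every admissible partition.

\pf
On each topology, $s_q$ is a positive continuous function of the numeric
parameters. Tightness therefore gives
\begin{equation}\label{tight}
\Pr(\min_qs_q<s)\to0\quad\text{as }s\to0,\text{ uniformly over loci.}
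\end{equation}
Choose $s$ so that this probability is at most $\epsilon/8$, and put
$\gamma=ks^2/4$. By Lemma 3(b), $\Pr(G_{i,q}<\gamma)\le\epsilon/4$ for all $i$ and
$q$ once $k$ is large.

If all internal branches of $t_i$ are strong, then $t_i=\hat t_i$ is the only
topology containing them, and $Y_i=0$. By \eqref{tight} and Lemma 3(c), this has
probability tending to $1$ as $k\to\infty$, uniformly in $i$. Since $Y_i\le2kn$,
we get $\sup_i\E Y_i=o(k)$. So $\E Y_i\le\epsilon\gamma/4$ for large $k$. Lemma 1
now bounds $\Pr(\Err\ge\epsilon)$ by
$\binom n4e^{-\epsilon p/12}+e^{-\epsilon s^2p/(96n)}$, which proves the first
statement.

A binary tree is determined by its quartet topologies. Hence the fraction of
loci with $\tilde t_i\ne t_i$ is at most $\binom n4\Err$. Take
$\epsilon=\rho/(2\binom n4)$, with $\rho$ from Definition 3. By Hoeffding's
inequality, the empirical distribution of $t_1,\dots,t_p$ is within $\rho/2$ of
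the MSC distribution, except with probability exponentially small in $p$. The
second statement follows. \QED

\vspace{.1in}
We turn to $(\alpha,\beta)$-regular models. A gene tree path with coalescent
length $\tau$ and transition matrix $M$ satisfies
\begin{equation}\label{path}
\min_{y,z}M(y,z)\ge c\min\{1,\tau\},\qquad
\sigma(M)\ge\sqrt\alpha\,e^{-\beta\tau}.
\end{equation}
For the first bound, split the substitution process into two parts. One redraws
the state from $\pi$ at total rate $\alpha\tau$, and the other preserves $\pi$.
This gives $M(y,z)\ge(1-e^{-\alpha\tau})\pi_z$.

For the second bound, let $\ell$ be the sum of $\ell_e$ along the path. The
Dirichlet form $\frac12\sum_{y\ne z}\pi_y\pi_z\ell r_{yz}(g_y-g_z)^2$ is at most
$\beta\tau\,\pi[g^2]$. So the eigenvalues of $M$, which is self-adjoint in
$L^2(\pi)$, are at least $e^{-\beta\tau}$. Passing to the Euclidean norm costs a
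factor $\sqrt\alpha$.

Also, from any starting state, the path carries a substitution with probability
at most $\min\{1,\tau\}$.

Let $Z$ be the height of the gene tree in coalescent units. Let $Z_q\le Z$ and
$\tau_q$ be the height and the middle path length of its restriction to $q$. The
four paths to the leaves have total length at most $4Z_q$, so \eqref{path} gives
\begin{equation}\label{sq}
s_q\ge c\min\{1,\tau_q\}e^{-4\beta Z_q},\qquad
s_e\ge c\min\{1,\tau_e\}e^{-4\beta Z}.
\end{equation}

List the internal branches of the unrooted gene tree as $e_1,\dots,e_{n-3}$, in
order of increasing coalescent length. Put $m_j=\min\{1,\tau_{e_j}\}$ for
$j\le n-3$, and $m_j=1$ for $n-3<j\le n$. Let $U_1\le\dots\le U_n$ be the order
statistics of $n$ independent uniform variables on $[0,n^{-2}]$.

\hd{Lemma 4}
Let $F(x_1,\dots,x_n;\eta)\ge0$ be nonincreasing in each $x_j$ and nondecreasing
in $\eta$. Suppose that $\E F(U_1,\dots,U_n;\eta)\le A\eta^v$ for all $\eta>0$,
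where $0\le v\le3$. Then for $0<\beta\le1/16$ and $\eta_0>0$,
\[
\E F(m_1,\dots,m_n;\eta_0e^{4\beta Z})\le CA\,(\eta_0e^{4\beta H})^v .
\]

\pf
Give each point of $S$ a time equal to minus its distance from the root, and run
the coalescent in increasing time. Let $X>0$ be the time of the last
coalescence, so that $Z\le H+X$.

Define a second law $\widetilde\Pr$ by changing only the root population. While
it holds $j$ lineages, lower the total coalescence rate from $\binom j2$ to
$\binom j2-\frac78$. If $J$ lineages enter that population, then
\[
\frac{d\Pr}{d\widetilde\Pr}
=e^{-7X/8}\prod_{j=2}^J\frac{\binom j2}{\binom j2-\frac78}\le Ce^{-7X/8},
\]
because the infinite product converges.

Under $\widetilde\Pr$, the total coalescence rate never exceeds $n^2$. So each of
the $n-2$ gaps between consecutive coalescences is, given the past, at most $x$
with probability at most $n^2x$. The gaps can therefore be coupled to dominate
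independent uniform variables on $[0,n^{-2}]$.

Each internal branch of the unrooted gene tree contains the rooted branch above
some coalescence, and so is at least as long as the gap after that coalescence.
Different branches correspond to different gaps. After adding two more uniform
variables, we obtain $m_j\ge U_j$ for all $j$.

Splitting according to $a\le X<a+1$ now bounds the expectation in the lemma by
\[
C\sum_{a\ge0}e^{-7a/8}A\big(\eta_0e^{4\beta(H+a+1)}\big)^v .
\]
The result follows because $4\beta v\le3/4$. \QED

\vspace{.1in}
The next lemma is the source of the sharp exponent. Only about a fraction
$k^{-1/2}$ of the loci have a branch that is not strong. We show that contracting
such a branch costs, on average, a bounded amount of log-likelihood.

\hd{Lemma 5}
In an $(\alpha,\beta)$-regular model,
$\E Y_i\le Cn^{27/2}e^{12\beta H}k^{-1/2}$ for every locus.

\pf
Condition on $T$, and let $\nu$ come from the alignment. Put
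\[
\eta=e^{4\beta Z}\sqrt{n^3/k},\qquad\psi(x)=\min\{1,\eta^2/x^2\}.
\]
Let $\mathcal E_j$ be the event that $j$ is the largest index for which $e_j$ is
not a strong branch of $\hat t$. If no $\mathcal E_j$ occurs, then $Y=0$. By
Lemma 3(c) and \eqref{sq}, $\Pr(\mathcal E_j\mid T)\le C\psi(m_j)^4$.

Let $P_j$ be the pattern distribution obtained by contracting $e_1,\dots,e_j$. On
$\mathcal E_j$, any topology $t$ containing the strong branches refines the
contracted tree. Letting its extra branches shrink to length zero shows that
$L(t)\ge k\nu[\log P_j]$. Since $L(\hat t)\le k\nu[\log P]+W$, we get
\[
Y\le W+k\nu[\log(P/P_j)]\qquad\text{on }\mathcal E_j .
\]
Put $K_j=P[\log(P/P_j)]$ and $V_j=P[\log^2(P/P_j)]$. The last term above is a sum
over independent sites, so its $L^2$ norm is at most
$kK_j+\sqrt{kV_j}\le1+k(K_j+V_j)$. Cauchy--Schwarz, Lemma 2 and $n^3\le k\eta^2$
give
\begin{equation}\label{cs}
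\E[Y\mid T]\le Ck\sum_{j=1}^{n-3}\psi(m_j)^2\,(\eta^2+K_j+V_j).
\end{equation}

\emph{One contracted branch.}
Choose an end $u$ of $e_1$ that does not touch $e_2$, or either end if $n=4$.
Each of the other two branches at $u$ is terminal, and then has coalescent
length at least $\alpha$, or is some $e_j$ with $j\ge3$. So the product of
$\min\{1,\tau_e\}$ over these two branches is at least $\alpha^2m_3m_4$.

Fix a pattern $x$. Let $a(y)$ be the probability of the part of $x$ on the side
of $u$, given state $y$ at $u$. Define $b(z)$ likewise at the other end of $e_1$.
If $M$ is the transition matrix of $e_1$, then
\[
P(x)=\sum_{y,z}\pi_yM(y,z)a(y)b(z),\qquad P_1(x)=\sum_y\pi_ya(y)b(y).
\]
The product of the marginals on the two sides, $P_\infty(x)=\pi[a]\pi[b]$, is a
probability distribution. The entries of $M-I$ are at most $m_1$ in absolute
value, so $|P(x)-P_1(x)|\le m_1P_\infty(x)/\alpha$.

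The vector $a$ is the entrywise product of two vectors of the form $M'a'$, where
$a'\ge0$ and $M'$ is the transition matrix of one of the other branches at $u$.
Each satisfies $\min(M'a')\ge(\min M')\max(M'a')$. By \eqref{path},
$\min a\ge cm_3m_4\max a$, and hence $P_1(x)\ge cm_3m_4P_\infty(x)$. Using
$\log z\le z-1$ and $z\log^2z\le(z-1)^2$, we conclude that
\begin{equation}\label{k1}
K_1+V_1\le2\chi^2(P,P_1)\le\frac{Cm_1^2}{m_3m_4}.
\end{equation}

\emph{Several contracted branches.}
The two processes can be coupled to agree unless a substitution occurs on one of
$e_1,\dots,e_j$. Hence $\|P-P_j\|_1\le2jm_j$. Applying \eqref{path} to the
terminal branches gives $P(x),P_j(x)\ge c^n$, so $|\log(P/P_j)|\le Cn$. Since
$z|\log z|\le(1+|\log z|)|z-1|$ for $z>0$,
\begin{equation}\label{kj}
K_j+V_j\le Cn^2jm_j .
\end{equation}

\emph{Averaging over the gene tree.}
Insert \eqref{k1} for $j=1$ and \eqref{kj} for $j\ge2$ into \eqref{cs}. Using
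$\psi\le1$ and $x^2\psi(x)\le\eta^2$, we obtain
$\E[Y\mid T]\le CkF(m_1,\dots,m_n;\eta)$, where
\[
F(x_1,\dots,x_n;\eta)=\eta^2\sum_{j=1}^n\psi(x_j)
+\frac{\eta^2\psi(x_1)}{x_3x_4}
+n^2\eta\sum_{j=2}^n(j-1)\psi(x_j)^{3/2}.
\]
This function has the monotonicity required by Lemma 4. We bound its mean at
$(U_1,\dots,U_n)$ for fixed $\eta$, using $\int_0^\infty\psi\,dx=2\eta$ and
$\int_0^\infty x\psi^{3/2}dx=\frac32\eta^2$.

The first term has mean at most $2n^3\eta^3$. For the second term,
$(U_1,\dots,U_4)$ has density at most $n^{11}(n-3)(1-n^2x_4)^{n-4}$ on
$0<x_1<\dots<x_4<n^{-2}$. Integrating $\psi(x_1)$ gives at most $2\eta$.
Integrating $1/(x_3x_4)$ over $0<x_2<x_3<x_4$ gives $1$. Integrating over $x_4$
then shows that the second term has mean at most $2n^9\eta^3$.

The sum in the third term equals the sum, over all pairs of the uniform
variables, of $\psi^{3/2}$ at the larger member of the pair. The larger member
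has density at most $2n^4x$. So the third term has mean at most
$n^2\eta\binom n2\cdot3n^4\eta^2\le2n^8\eta^3$.

Now apply Lemma 4 with $A=6n^9$, $v=3$ and $\eta_0=\sqrt{n^3/k}$. \QED

\hd{Theorem 2}
There are constants $C_1,c>0$, depending only on $\alpha$ and $B$, such that the
following holds in every $(\alpha,\beta)$-regular model. For $0<\epsilon<1$, put
\[
k_0(\epsilon)=C_1n^9e^{14\beta H}\epsilon^{-2},\qquad
\delta(\epsilon)=\min\Big\{\big(k_0(\epsilon)/k\big)^{3/2},\
\exp\big(-c\,\epsilon^3e^{-8\beta H}p/n\big)\Big\}.
\]
\begin{itemize}
\item[(a)] If $k\ge k_0(\epsilon)$, then
$\Pr(\Err\ge\epsilon)\le\binom n4e^{-\epsilon p/12}+\delta(\epsilon)$.
\item[(b)] If $k\ge k_0(f/8)$, then with probability at least
$1-n^4e^{-pf^2/96}-\delta(f/8)$, WSB followed by ASTRAL returns the unrooted
topology of $S$ for every admissible partition.
\end{itemize}

\pf
(a) Put $x=c_1\epsilon e^{-4\beta H}$ and $\gamma=kx^2/4$. We choose $c_1$ small,
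and then $C_1$ large. In particular we may assume $n^3/k\le x^2$. Lemma 3(b)
applies when $s_q\ge x$, and the trivial bound $1$ applies otherwise. Together
they give
\[
\Pr(G_q<\gamma)\le C\,\E\min\{1,x^2/s_q^2\}.
\]
The gene tree restricted to $q$ follows the MSC on the restriction of $S$ to $q$,
which has height at most $H$. Apply Lemma 4 to these four species, with
$F=\min\{1,\eta^2/x_1^2\}$, $A=128$ and $v=1$. By \eqref{sq}, this gives
$\Pr(G_q<\gamma)\le Cxe^{4\beta H}$, which is at most $\epsilon/4$ for small
$c_1$. By Lemma 5,
\[
\frac{4\,\E Y_i}{\epsilon\gamma}
\le\frac{Cn^{27/2}e^{20\beta H}}{c_1^2\,\epsilon^3k^{3/2}}
\le\big(k_0(\epsilon)/k\big)^{3/2}
\]
for large $C_1$. Lemma 1 now yields (a).

(b) Fix $q$ and one of the two resolutions of $q$ that differ from $S|q$. In a
true gene tree, $S|q$ is more probable than this resolution by at least
$1-e^{-f}\ge f/2$. By Hoeffding's inequality, the difference between their
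frequencies in $t_1,\dots,t_p$ exceeds $f/4$, except with probability
$e^{-pf^2/32}$.

If $\Err<f/8$, then replacing each $t_i$ by $\tilde t_i$ changes this difference
by less than $f/4$. On these events, $S|q$ is the unique most frequent
resolution for every $q$, so $S$ is the unique optimum for ASTRAL. Finally,
$\binom n4(2e^{-pf^2/32}+e^{-pf/96})\le n^4e^{-pf^2/96}$. \QED

\vspace{.1in}
It remains to prove the lower bound. For $0\le f\le1$, let $S_f$ be the species
tree $((1,2),(3,4))$ with terminal branches of length $1-f/2$ and two internal
branches of length $f/2$. Its unrooted internal branch has length $f$, and $S_0$
is a star. Fix $0<\beta\le1/16$. Give every locus uniform base frequencies and
$\ell_er_{yz}=\beta\tau_e$. This is the Jukes--Cantor model with a strict clock,
and it is regular with $\alpha=\beta$. Write $\Pr_f$ and $\E_f$ for this model.

Let $t^1=12|34$, $t^2=13|24$ and $t^3=14|23$. A locus has \emph{type}
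$j\in\{1,2,3\}$ if $\hat t=t^j$ and the internal branch of $\hat t$ is strong.
Otherwise it has type $0$.

\hd{Lemma 6}
Let $1/3<B<1$. There is a $c>0$ such that, for all $k\ge1$ and all distinct
$j,j'\in\{1,2,3\}$,
\[
\text{(a)}\ \ {\Pr}_0(\text{type }0)\ge\frac c{\sqrt k},\qquad
\text{(b)}\ \ \E_0\big[(L(t^j)-L(t^{j'}))\mathbf 1_{\text{type }j}\big]\ge ck .
\]

\pf
In each part it suffices to prove the bound for large $k$, and to show that the
left side is positive for every $k$.

(a) Put $B'=(B+1/3)/2$. Call an alignment \emph{ambiguous} if, given the
alignment, a bootstrap replicate selects each topology with probability at most
$B'$. By Markov's inequality, a locus with an ambiguous alignment has type $0$
with probability at least $1-B'/B>0$. The alignment consisting entirely of $\nA$
has positive probability and is ambiguous by symmetry. This proves positivity.

For large $k$, let $0<\xi\le1$ be a constant to be chosen. Under $\Pr_0$, the
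three waiting times in the root population are independent exponentials with
rates $6$, $3$ and $1$. Consider the event that the first and third are at most
$1$, the second is at most $\xi/\sqrt k$, and the second coalescence involves the
lineage formed by the first. This event has probability at least $c\xi/\sqrt k$.

On this event, let $P^\circ$ be the pattern distribution obtained by setting the
second waiting time to zero. Then $\|P-P^\circ\|_1\le C\xi/\sqrt k$ and
$\min P^\circ\ge c$. Moreover $P^\circ$ is invariant under permutations of the
three species that coalesce first. These permutations act transitively on
$t^1,t^2,t^3$. So maximum likelihood on $k$ sites from $P^\circ$ selects each
topology with probability exactly $1/3$.

Suppose that the empirical distribution $\nu$ of the alignment satisfies
$\|\nu-P\|_1\le\xi/\sqrt k$. Then $\chi^2(\nu,P^\circ)\le C\xi^2/k$. The
Kullback--Leibler divergence is at most $\chi^2$ and adds over sites. By
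Pinsker's inequality, a bootstrap replicate is therefore within total variation
distance $C\xi$ of $k$ sites drawn from $P^\circ$. Here $C$ does not depend on
$\xi$. Choose $\xi$ so that $1/3+C\xi\le B'$. The alignment is then ambiguous.

Finally, $P$ lies in a fixed compact set of positive distributions. Along any
convergent sequence in this set, $\sqrt k(\nu-P)$ converges in law to a centered
Gaussian as $k\to\infty$. Such a Gaussian gives positive mass to every open ball
about $0$. So $\Pr(\|\nu-P\|_1\le\xi/\sqrt k\mid T)$ is bounded away from zero,
uniformly on our event, for large $k$. This proves (a).

(b) By symmetry take $j=1$ and $j'=2$. The integrand is nonnegative. For some
$s>0$, the gene tree has topology $t^1$ and $s_q\ge s$ with positive probability.
On this event Lemma 3 shows that, with probability tending to $1$ as
$k\to\infty$, the locus has type $1$ and $L(t^1)-L(t^2)\ge G_q\ge ks^2/4$. This
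proves the bound for large $k$.

For positivity, take the alignment whose columns all equal $\nA\nA\nC\nC$. It has
positive probability and equals each of its replicates. So it is enough to show
that $t^1$ is its unique maximum likelihood topology. On $t^1$, the probability
of this pattern approaches $1/4$ if $\pi_\nA,\pi_\nC\to1/2$, the terminal
branches shrink, and the internal branch grows. We show that the supremum on
$t^2$ is less than $1/4$. The same then holds for $t^3$ by symmetry.

For any GTR transition matrix $M$, the matrix $J(y,z)=\pi_yM(y,z)$ is symmetric
and positive semidefinite. For $y\ne z$ this gives
$J(y,z)^2\le J(y,y)J(z,z)\le(\pi_y-J(y,z))(\pi_z-J(y,z))$. Hence
\begin{equation}\label{psd}
\pi_yM(y,z)\le\frac{\pi_y\pi_z}{\pi_y+\pi_z}.
\end{equation}
Let $M$ and $M_1,\dots,M_4$ now be the transition matrices of the internal and
terminal branches of $t^2$. Put $g(y)=M_1(y,\nA)M_3(y,\nC)$ and
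$g'(z)=M_2(z,\nA)M_4(z,\nC)$. The pattern has probability
\[
\sum_{y,z}\pi_yM(y,z)g(y)g'(z)\le\sqrt{\pi[g^2]\,\pi[g'^2]}.
\]
Applying \eqref{psd} to the path from $1$ to $3$ gives
$\pi[g^2]\le\pi[g]\le\pi_\nA\pi_\nC/(\pi_\nA+\pi_\nC)\le1/4$.

Suppose that $\pi[g^2]\to1/4$ along some sequence of parameters. Then
$\pi_\nA,\pi_\nC\to1/2$, and \eqref{psd} gives $g(\nA),g(\nC)\le1/2+o(1)$. It
follows that $\pi[g^2]\le\frac12\pi[g]+o(1)\le1/8+o(1)$, a contradiction. So
$\sup\pi[g^2]<1/4$, and the same holds for $g'$. \QED

\hd{Theorem 3}
Let $1/3<B<1$ and $0<\beta\le1/16$. There is a $c_2>0$ such that the following
holds on $S_f$ whenever $k\ge1$ and $0<f\le c_2/\sqrt k$. With probability
tending to $1$ as $p\to\infty$, the balanced heuristic forms three bins whose
sizes differ by at most one and whose supergene trees are $t^1$, $t^2$ and $t^3$.
ASTRAL, with ties broken uniformly, returns the species tree with probability
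tending to $1/3$. No summary method makes the pipeline consistent at length $k$
on all three relabelings of $S_f$.

\pf
With probability $e^{-f}$ there is no coalescence below the root of $S_f$. Given
this event, the locus has law $\Pr_0$. So the law of one locus, including its
bootstrap replicates, is a mixture
\begin{equation}\label{mix}
{\Pr}_f=e^{-f}\,{\Pr}_0+(1-e^{-f})\,{\Pr}'
\end{equation}
for some law $\Pr'$. Let $a_j=\Pr_f(\text{type }j)$. By symmetry and Lemma 6, for
$j=1,2,3$ and small $c_2$,
\[
0<a_j\le\tfrac13\big(1-c/\sqrt k\big)+f<\tfrac13 .
\]
With probability tending to $1$, each of these three types therefore occurs, and
each occurs fewer than $p/3$ times.

On this event the conflict graph is complete tripartite on types $1,2,3$, and the
loci of type $0$ are isolated. The initial clique opens one bin for each nonzero
type. Every remaining locus of nonzero type conflicts with two bins, so these
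loci are placed first, each in the bin of its type. The loci of type $0$ then go
one at a time to a smallest bin. Since each bin has fewer than $p/3$ loci when
this stage starts, the three sizes become equal before the loci run out. The
final sizes thus differ by at most one, and the larger bins, if any, are chosen
uniformly.

Given all the types and bins, the loci are independent, and each has the
conditional law determined by its type. Put
$\lambda_j=(1/3-a_j)/a_0\in(0,1)$. By the law of large numbers, for $j'\ne j$,
\[
\frac1p\sum_{i\in\text{bin }j}\big(L_i(t^j)-L_i(t^{j'})\big)\ \longrightarrow\
\E_f\Big[\big(L(t^j)-L(t^{j'})\big)
\big(\mathbf 1_{\text{type }j}+\lambda_j\mathbf 1_{\text{type }0}\big)\Big]
\]
in probability. Under $\Pr_0$, the contribution of type $0$ vanishes by symmetry.
The integrand is at most $8k$ in absolute value. By \eqref{mix} and Lemma 6(b),
the limit is at least $e^{-f}ck-8fk$, which is positive for small $c_2$. So the
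supergene tree of bin $j$ is $t^j$ with probability tending to $1$.

The input to the summary method is therefore within total variation distance
$o(1)$ of a random multiset whose law is symmetric in $t^1,t^2,t^3$. This law is
the same for all three relabelings of $S_f$. The last two assertions follow.
\QED

\hd{Corollary 1}
Fix $1/3<B<1$ and $0<\beta\le1/16$. On $S_f$, WSB with the balanced heuristic
followed by ASTRAL has critical length $\Theta(f^{-2})$ as $f\to0$.

\pf
Theorem 2(b), with $n=4$, $H=1$ and $\alpha=\beta$, gives consistency at every
length $k\ge Cf^{-2}$. Theorem 3 gives inconsistency at every length
$k\le c_2^2f^{-2}$. \QED

\begin{thebibliography}{99}

\bibitem{astral} Mirarab S, Reaz R, Bayzid MS, Zimmermann T, Swenson MS,
Warnow T (2014). ASTRAL: genome-scale coalescent-based species tree estimation.
Bioinformatics 30: i541--i548.

\bibitem{mirarab} Mirarab S, Bayzid MS, Boussau B, Warnow T (2014). Statistical
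binning enables an accurate coalescent-based estimation of the avian tree.
Science 346: 1250463.

\bibitem{bayzid} Bayzid MS, Mirarab S, Boussau B, Warnow T (2015). Weighted
statistical binning: enabling statistically consistent genome-scale phylogenetic
analyses. PLoS ONE 10: e0129183. arXiv:1412.5454.

\bibitem{adr} Allman ES, Degnan JH, Rhodes JA (2011). Identifying the rooted
species tree from the distribution of unrooted gene trees under the coalescent.
J Math Biol 62: 833--862.

\bibitem{steel} Steel M (2015). A consistency lemma in statistical
phylogenetics. arXiv:1501.06623.

\bibitem{warnow} Warnow T (2015). Concatenation analyses in the presence of
incomplete lineage sorting. PLoS Currents Tree of Life.

\bibitem{rw} Roch S, Warnow T (2015). On the robustness to gene tree estimation
error (or lack thereof) of coalescent-based species tree methods. Syst Biol 64:
663--676.

\bibitem{srm} Shekhar S, Roch S, Mirarab S (2018). Species tree estimation using
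ASTRAL: how many genes are enough? IEEE/ACM Trans Comput Biol Bioinform 15:
1738--1747. arXiv:1704.06831.

\bibitem{rs} Roch S, Sly A (2017). Phase transition in the sample complexity of
likelihood-based phylogeny inference. Probab Theory Relat Fields 169: 3--62.
arXiv:1508.01964.

\bibitem{rnw} Roch S, Nute M, Warnow T (2019). Long-branch attraction in species
tree estimation: inconsistency of partitioned likelihood and topology-based
summary methods. Syst Biol 68: 281--297. arXiv:1803.02800.

\bibitem{dnr} Dasarathy G, Nowak R, Roch S (2015). Data requirement for
phylogenetic inference from multiple loci: a new distance method. IEEE/ACM Trans
Comput Biol Bioinform 12: 422--432.

\bibitem{ss} Semple C, Steel M (2003). Phylogenetics. Oxford University Press.

\bibitem{ws} Wong WH, Shen X (1995). Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs. Ann Statist 23: 339--362.

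\bibitem{vdg} van de Geer S (2000). Empirical Processes in M-Estimation.
Cambridge University Press.

\bibitem{zk} Zhang Y, Kileel J (2023). Covering number of real algebraic
varieties and beyond: improved bounds and applications. arXiv:2311.05116.

\bibitem{mat} Matou\v{s}ek J (2002). Lectures on Discrete Geometry. Springer.

\bibitem{eriksson} Eriksson N (2005). Tree construction using singular value
decomposition. In: Pachter L, Sturmfels B, editors. Algebraic Statistics for
Computational Biology. Cambridge University Press.

\end{thebibliography}
\end{document}
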